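\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Mq}{M^\star_{\mathrm{quad}}}
\newcommand{\Ms}{M^\star_{\mathrm{sc}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{Pricing Every Request Family:\\
Matching Cache--Update Bounds for Strongly Convex Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unlearning decoder stores $M$ bits before a deletion request, receives $B$ bits afterwards, and must return the retrained model to accuracy $\varepsilon$. For quadratic objectives on $\R^d$ with $r$ orthogonal singleton requests, Al Ahsan, Shihab, and Swaqeeb found the leading cost at $M=0$ and at $B=0$, and left a gap in between. We determine the whole tradeoff for every compact family of deletion gradients. If the family spans $r$ dimensions, the least cache equals the value of a log-determinant program up to $O(p_r)$ bits, where $p_r=rd-r(r-1)/2$ and the constant is absolute. For the original family the value is $\max\{0,\frac r2(dt-B),\,p_rt-rB\}$, where $t$ is the number of bits of relative precision. Once groups of records may be deleted, $r/2$ becomes $(r+1)/2$. We also treat all smooth strongly convex objectives, for every request family and up to an absolute factor in $\varepsilon$. There, groups of at most $k$ records raise the state-only coefficient from $p_r$ to $d\sum_{j=1}^k\binom rj$. For the ridge family of the earlier work we obtain matching bounds under both singleton and group deletion.
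\end{abstract}

\section{Introduction}

Suppose that deleting record $q$ moves a model along column $q$ of its inverse Hessian. The entry in position $(1,2)$ is then needed by two requests, and the entry in position $(1,1)$ by only one. A small cache should prefer the first kind of entry. This observation raises harder questions. Can an arbitrary nonlinear cache do better still? What replaces the count when deletion gradients are oblique, have unequal lengths, or form a continuum? What happens when the objective has no single Hessian to store?

We study these questions in the model of Al Ahsan, Shihab, and Swaqeeb \citep{source}. Their main theorem, the request-oblivious curvature frontier, concerns quadratics with Hessian between $mI$ and $LI$ and deletion gradients $ae_1,\dots,ae_r$. Put
\[
\delta=\tfrac12(m^{-1}-L^{-1}),\qquad p_r=rd-\tfrac12r(r-1),\qquad t=\log_2(\delta a/\varepsilon).
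\]
To leading order in $t$, they prove $M+rB\ge p_rt$ and $M+B\ge dt$, and they achieve the segment from $(M,B)=(0,dt)$ to $(p_rt,0)$. For $r\ge2$ the bounds meet only at the ends of that segment. Their code also carries overheads $O(p_r\log d)$ in $M$ and $O(d\log d)$ in $B$. We prove that, for every $B$ and $\varepsilon$, the least cache is
\begin{equation}
\max\Bigl\{0,\ \frac r2\,(dt-B),\ p_rt-rB\Bigr\}+O(p_r),
\label{eq:intro}
\end{equation}
with an absolute constant. This formula is one instance of a characterization of the following problem.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\emph{Interface.} The deployed model $w\in\R^d$, constants $0<m<L$, a class $\mathcal F$ of objectives minimized at $w$, and a nonempty compact set $\Gc\subset\R^d$ are public. A request reveals $g\in\Gc$ and removes the term $g^\top(\theta-w)$ from $F\in\mathcal F$. The target is the new minimizer $w_g=(\nabla F)^{-1}(g)$. A code consists of arbitrary maps
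\[
F\mapsto S\in\{0,1\}^M,\qquad (F,g)\mapsto U\in\{0,1\}^B,\qquad (S,g,U)\mapsto\widehat w
\]
such that $\|\widehat w-w_g\|_2\le\varepsilon$ for all $F$ and $g$. For an integer $B\ge0$, we write $M^\star(\Gc;\varepsilon,B)$ for the least feasible $M$.
\end{minipage}}
\end{center}

There are four results. First, Theorem~\ref{thm:general} determines $M^\star$ for quadratics and every $\Gc$, up to $O(1)$ bits per curvature coordinate. It has no slack in $B$ or $\varepsilon$, and its error does not depend on the number or conditioning of the requests. Second, Theorem~\ref{thm:closed} evaluates the answer for groups of at most $k$ out of $r$ records, with \eqref{eq:intro} as the case $k=1$. Third, Theorem~\ref{thm:sc} removes the quadratic assumption and gives the frontier of the entire smooth strongly convex class. Finally, Theorem~\ref{thm:ridge} closes the intermediate gap for the ridge family of \citep{source} and determines the high-rate frontier of that family under group deletion.

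The tools in Appendix~\ref{app:lemmas} are known, and we reprove them for convenience. Our contribution is the matching bounds. Three steps carry the proofs: a cache cell that is good for all requests simultaneously, an exchange of update bits for cache bits that removes the loss in the entropic converse, and a choice of disjoint shells that makes the nonquadratic converse independent of dimension.

\section{Related work}

The closest work is \citep{source}, from which we take the interface, the quadratic family, and the ridge family. We know of no sharper bounds for these problems. Second-order information underlies the removal methods of \citep{guo,sekhari}. Storage for unlearning hypothesis classes is studied in \citep{ghazi,chera}. Radi\'c, Singhal, and Sanyal \citep{radic} lower-bound memorization by the new information in successive retraining targets. Their unlearner receives no update, which is analogous to our endpoint $B=0$.

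Single-user caching is closely related to the Gray--Wyner network \citep{gray}. Its rate region has single-letter descriptions for long memoryless sources \citep{wang,timo}, and Gaussian versions are studied in \citep{veld,sula}. The principle of caching shared information first comes from this literature. Our problem has one adversarial matrix, a worst-case error criterion, and possibly infinitely many requests, so those coding theorems do not apply to it directly.

Our quadratic converse uses the Brascamp--Lieb inequality \citep{bcct} in its entropic form \citep{carlen}. Applying this inequality to John's optimality conditions \citep{john} is an idea of Ball \citep{ball}, and its use in coding converses is developed in \citep{liu}. Maldague \citep{maldague} found the growth exponent of the regularized inequality, and B\'enard and He \citep{benard} gave effective versions for covering numbers. Their constants depend on the linear maps involved, whereas Theorem~\ref{thm:general} is uniform over $\Gc$ and includes a matching code.

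At $B=0$, Theorem~\ref{thm:sc} is a metric entropy estimate for gradient fields. Classical estimates for smooth and Lipschitz classes, due to Kolmogorov and Tikhomirov \citep{kt} and Timan \citep{timan}, give matching orders under regularity or connectedness assumptions on the domain. We borrow predictive coding and bump functions from that theory. We combine them with farthest-point traversal \citep{gonzalez} and a counting argument modeled on the linear size of net trees \citep{harpeled}.

\paragraph{Conventions.}
Logarithms, differential entropy $h$, and relative entropy $D$ are in base two, and $[x]_+=\max\{x,0\}$. Vector norms are Euclidean, and symmetric matrices carry the Frobenius inner product. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute.

\section{Frontiers beyond coordinate requests}\label{sec:frontiers}

Let $\Mq$ denote $M^\star$ for the class
\[
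F_H(\theta)=\tfrac12(\theta-w)^\top H^{-1}(\theta-w),\qquad L^{-1}I\preceq H\preceq m^{-1}I,
\]
whose targets are $w_g=w+Hg$. Suppose that $\Gc$ spans a subspace of dimension $r\ge1$, with orthogonal projector $P$. Requests see only the component of $H$ in
\[
\Vc=\{X=X^\top:(I-P)X(I-P)=0\},\qquad \dim\Vc=p_r.
\]
For a positive definite operator $\Sigma$ on $\Vc$, let $K_g(\Sigma)$ be the $d\times d$ covariance of $Zg$ when $Z\sim\Nc(0,\Sigma)$. For a positive semidefinite matrix $K$ with eigenvalues $\lambda_j(K)$, set
\[
\ell(K)=\tfrac12\sum_j[\log\lambda_j(K)]_+ .
\]

\begin{theorem}[Quadratic frontier for every request family]\label{thm:general}
Define
\begin{equation}
\mathsf F(\Gc;\varepsilon,B)=\min\Bigl\{-\tfrac12\log\det\Sigma:\ \Sigma\succ0,\ \tr\Sigma\le p_r,\
\max_{g\in\Gc}\ell\bigl(\tfrac{\delta^2}{\varepsilon^2}K_g(\Sigma)\bigr)\le B\Bigr\}.
\label{eq:program}
\end{equation}
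There is an absolute constant $C$ such that, for every $d$, every compact $\Gc\subset\R^d$ spanning $r\ge1$ dimensions, every $\varepsilon>0$, and every integer $B\ge0$,
\[
\bigl|\Mq(\Gc;\varepsilon,B)-\mathsf F(\Gc;\varepsilon,B)\bigr|\le Cp_r .
\]
\end{theorem}

The operator $\Sigma$ describes the uncertainty about curvature that remains after the cache is read. The objective is the cost of shrinking the uncertainty to that shape. The constraint says that each request can resolve its own part with $B$ bits. Thus an optimization over all partitions of the curvature class reduces to the choice of one covariance.

The program has a closed form for the deletable terms of \citep{source}. Deleting a group of at most $k$ of them gives the request family
\[
\Gc_k=\Bigl\{a\sum_{q\in Q}e_q:\ Q\subseteq[r],\ 1\le|Q|\le k\Bigr\},\qquad a>0 .
\]

\begin{theorem}[Singleton and group deletion]\label{thm:closed}
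Let $1\le k\le r\le d$ and $t=\log(\delta a\sqrt k/\varepsilon)$. Put $r_1=r$, and $r_k=r+1$ for $k\ge2$. For every $\varepsilon>0$ and every integer $B\ge0$,
\begin{equation}
\Mq(\Gc_k;\varepsilon,B)=\max\Bigl\{0,\ \frac{r_k}2\,(dt-B),\ p_rt-rB\Bigr\}+O(p_r).
\label{eq:closed}
\end{equation}
\end{theorem}

The case $k=1$ improves both sides of the earlier theorem at leading order. At $B=(d-r+1)t$, the earlier code uses $2-(r-1)/d$ times the optimal cache. At $r=d$ and $B=(d+1)t/2$, the earlier converse gives $M\ge(d-1)t/2$, and the true value is larger by a factor $d/2$.

Allowing pairs changes the first slope. The requests then contain $r+1$ vectors with a single linear relation, and in the associated coordinates every entry of the leading $r\times r$ block serves two requests. Larger groups change only the scale, by the factor $\sqrt k$ inside $t$.

Groups are this cheap because $g\mapsto w_g$ is affine. We now drop that property. Let $\Ms$ denote $M^\star$ for all twice continuously differentiable $F$ with minimizer $w$ and $mI\preceq\nabla^2F\preceq LI$ on $\R^d$. Set $g_0=0$. For $i\ge1$, choose $g_i\in\Gc$ as far as possible from $\{g_0,\dots,g_{i-1}\}$, breaking ties arbitrarily, and call this distance $\rho_i$. The sequence $(\rho_i)$ is nonincreasing and tends to zero.

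\begin{theorem}[Frontier of the full strongly convex class]\label{thm:sc}
For every $d$, every nonempty compact $\Gc\subset\R^d$, every $\varepsilon>0$, and every integer $B\ge0$,
\[
\sum_{i\ge1}\Bigl[d\log\frac{\delta\rho_i}{10^4\,\varepsilon}-B\Bigr]_+
\le\Ms(\Gc;\varepsilon,B)\le
\sum_{i\ge1}\Bigl[d\log\frac{100\,\delta\rho_i}{\varepsilon}-B\Bigr]_+ .
\]
\end{theorem}

Each request is charged according to its distance from the earlier ones, even if it lies in their span. The family $\Gc_k$ has $n_k=\sum_{j=1}^k\binom rj$ elements. Its radii satisfy $a\le\rho_i\le a\sqrt k$ for $i\le n_k$ and vanish afterwards, which gives the following.

\begin{corollary}[Group deletion without constant curvature]\label{cor:groups}
For $1\le k\le r\le d$,
\[
n_k\Bigl[d\log\frac{\delta a}{10^4\,\varepsilon}-B\Bigr]_+
\le\Ms(\Gc_k;\varepsilon,B)\le
n_k\Bigl[d\log\frac{100\,\delta a\sqrt k}{\varepsilon}-B\Bigr]_+ .
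\]
\end{corollary}

When every subset may be deleted, the state-only coefficient is $d(2^r-1)$, compared with $p_r$ for quadratics. This holds however close $L/m$ is to one, because $m$ and $L$ enter only through the scale $\delta$. Table~\ref{tab:compare} collects the leading terms.

\begin{table}[t]
\centering
\caption{Cache size for $\Gc_k$ to leading order in $t$, for $0\le B\le dt$. The last three rows are matching upper and lower bounds.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Result & Cache size\\
\midrule
Quadratic, $k=1$ & lower bound of \citep{source} & $\max\{dt-B,\ p_rt-rB\}$\\
Quadratic, $k=1$ & upper bound of \citep{source} & $(p_r/d)(dt-B)$\\
\midrule
Quadratic, $k=1$ & Theorem~\ref{thm:closed} & $\max\{\frac r2(dt-B),\ p_rt-rB\}$\\
Quadratic, $k\ge2$ & Theorem~\ref{thm:closed} & $\max\{\frac{r+1}2(dt-B),\ p_rt-rB\}$\\
Smooth strongly convex & Corollary~\ref{cor:groups} & $n_k(dt-B)$\\
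\bottomrule
\end{tabular}
\end{table}

\section{Ridge realization}\label{sec:ridge}

Deleting a squared-loss record also changes the Hessian, so ridge targets depend nonlinearly on the hidden matrix. We use the hedging family of \citep{source}. The ridge parameter is $\lambda>0$. There are $d$ public rows $ae_i$ whose residuals at $w$ are $\varrho_i\ne0$. Private rows have an unknown Gram matrix $R$ with $r_{\min}I\preceq R\preceq r_{\max}I$, where $0<r_{\min}<r_{\max}$, and their labels make $w$ the full-data solution. Deleting the public rows in $Q\subseteq[d]$ moves the solution by
\begin{equation}
\Phi_Q(R)=A_Q^{-1}g_Q,\qquad
A_Q=\lambda I+R+a^2\sum_{i\notin Q}e_ie_i^\top,\qquad
g_Q=a\sum_{i\in Q}\varrho_ie_i .
\label{eq:ridge}
\end{equation}
Let $M^\star_{\mathrm{ridge},k}(\varepsilon,B)$ be the least cache that serves all $Q$ with $1\le|Q|\le k$.

\begin{theorem}[Ridge frontiers]\label{thm:ridge}
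Let $0<\varepsilon\le1$, $t=\log(1/\varepsilon)$, and $p=d(d+1)/2$, and let $B\ge0$ be an integer.

\emph{(a)} With a constant depending only on $\lambda$, $a$, $r_{\min}$, $r_{\max}$, $\min_i|\varrho_i|$, and $\max_i|\varrho_i|$,
\[
M^\star_{\mathrm{ridge},1}(\varepsilon,B)=\max\Bigl\{0,\ \frac d2(dt-B),\ pt-dB\Bigr\}+O(p).
\]

\emph{(b)} For $2\le k\le d$, with a constant depending on $d$ and the family but not on $\varepsilon$ or $B$,
\[
M^\star_{\mathrm{ridge},k}(\varepsilon,B)=\frac{d+1}2\,[dt-B]_++O(1).
\]
\end{theorem}

Part (a) closes the factor $2d/(d+1)$ left between the update bounds in \citep{source}. For $d\ge2$, quantizing all entries equally finely is suboptimal under singleton deletion. By part (b), it is optimal at high rate as soon as pairs can be deleted.

\section{Discussion, Limitations, and Conclusion}

The value of a cached bit depends on how the requests are related. For quadratics the relevant relations are linear, and one covariance captures them. For general smooth strongly convex objectives only distances matter, and a cache must effectively tabulate answers on a net of requests.

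The bounds have limits. The additive error in Theorem~\ref{thm:general} does not resolve optimal caches smaller than a constant multiple of $p_r$. The constants in Theorem~\ref{thm:sc} are not optimized, and the constant in Theorem~\ref{thm:ridge}(b) depends on $d$. Deleted terms are affine in Section~\ref{sec:frontiers}, as in the theorem being improved. All results concern deterministic worst-case codes. We make no claim about running time, typical data, or certified erasure.

\section*{Reproducibility statement}
The paper has no experiments. The appendices contain all proofs and state each external theorem where it is used.

\appendix

\section{Coding lemmas and entropy bounds}\label{app:lemmas}

\begin{lemma}[Covering an ellipsoid]\label{lem:ellipsoid}
For $K\succeq0$, the set $\{\frac15K^{1/2}x:\|x\|\le1\}$ is covered by at most $2^{\ell(K)}$ closed unit balls.
\end{lemma}

\begin{proof}
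Scale by five, and let $s_j$ be the semiaxes. Let $\mathcal E$ be the projection of the ellipsoid onto the axes with $s_j>2$. In that subspace, $\mathcal E$ contains the ball of radius $2$. Take a maximal subset of $\mathcal E$ with pairwise distances above $4$. The balls of radius $2$ about its points are disjoint and lie in $2\mathcal E$, so there are at most $\prod_{s_j>2}s_j\le2^{\ell(K)}$ of them. The remaining coordinates have norm at most $2$. The covering radius is therefore at most $\sqrt{4^2+2^2}<5$.
\end{proof}

The next lemma is a case of a known width bound for normalized polynomial images. See \citep[Lemma A.1]{width}, which uses the same hyperplane argument, and \citep{zhang} for related covering estimates.

\begin{lemma}[Uniform control of bilinear forms]\label{lem:width}
There is an absolute $C_0\ge1$ such that every centered Gaussian $d\times d$ matrix $Z$, with arbitrary covariance, satisfies with probability at least $3/4$
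\[
|v^\top Zg|\le C_0\sqrt{d\,\Var(v^\top Zg)}\qquad\text{for all }v,g\in\R^d .
\]
\end{lemma}

\begin{proof}
Write $v^\top Zg=\langle\xi,b(v,g)\rangle$ with $\xi$ standard Gaussian and $b$ bilinear. Let $\mathcal T$ be the symmetric set of unit vectors $b/\|b\|$ with $b\ne0$. Suppose that $N\ge2$ points of $\mathcal T$ have pairwise distances at least $\eta\in(0,2]$. A random hyperplane through the origin separates a given pair with probability at least $\eta/\pi$. By a union bound, some $n=2d+\lceil2\pi\eta^{-1}\ln N\rceil$ hyperplanes give the points distinct strict sign patterns.

These are sign patterns of $n$ quadratic polynomials in $(v,g)$. Warren's theorem \citep{warren} states that $n\ge q$ real polynomials of degree at most $\kappa$ in $q$ variables have at most $(4e\kappa n/q)^q$ strict sign patterns. Hence $N\le(4en/d)^{2d}$. With $x=\ln N/(2d)$, this gives
\[
e^x\le4e(6+4\pi x)/\eta\le Ce^{x/2}/\eta,
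\]
so $\ln N\le4d\ln(C/\eta)$. The same bound holds for the covering number $N(\eta)$ of $\mathcal T$. Dudley's inequality \citep{dudley} now gives
\[
\E\sup_{u\in\mathcal T}\langle\xi,u\rangle\le C\int_0^2\sqrt{\ln N(\eta)}\,d\eta=O(\sqrt d),
\]
and Markov's inequality finishes the proof.
\end{proof}

The third lemma is a Gaussian Brascamp--Lieb inequality, proved by the semigroup method of \citep{carlen}. Write $\gamma_n$ for the standard Gaussian law on $\R^n$.

\begin{lemma}[Entropy of noisy projections]\label{lem:entropy}
Let $A_j$ be finitely many $d\times p$ matrices with $\|A_j\|_\op\le1$, and let $\alpha_j\ge0$ satisfy $\sum_j\alpha_jA_j^\top A_j\preceq I$. Let $X\in\R^p$ be a bounded random vector with a bounded density. Put $Y_j=A_jX+(I-A_jA_j^\top)^{1/2}\xi$, with $\xi\sim\gamma_d$ independent of $X$. Then
\[
\sum_j\alpha_jD(Y_j\|\gamma_d)\le D(X\|\gamma_p).
\]
\end{lemma}

\begin{proof}
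For an independent $\xi'\sim\gamma_p$, let $f_s$ be the density of $X_s=e^{-s}X+\sqrt{1-e^{-2s}}\,\xi'$ relative to $\gamma_p$. The integrated de Bruijn identity reads
\[
D(X\|\gamma_p)=\log e\int_0^\infty\!\!\int\frac{\|\nabla f_s\|^2}{f_s}\,d\gamma_p\,ds .
\]
The same evolution applied to $Y_j$ has the law of $A_jX_s+(I-A_jA_j^\top)^{1/2}\xi$. Its density relative to $\gamma_d$ is
\[
\phi_{j,s}(y)=\E f_s\bigl(A_j^\top y+(I-A_j^\top A_j)^{1/2}\xi'\bigr).
\]
The argument of $f_s$ has law $\gamma_p$ when $y\sim\gamma_d$. Differentiation and Cauchy--Schwarz therefore give
\[
\int\frac{\|\nabla\phi_{j,s}\|^2}{\phi_{j,s}}\,d\gamma_d\le\int\frac{\|A_j\nabla f_s\|^2}{f_s}\,d\gamma_p .
\]
Multiply by $\alpha_j$, sum over $j$, and integrate over $s$.
\end{proof}

The last lemma is the exchange construction of volumetric spanners \citep{spanner}.

\begin{lemma}[A few requests dominate the rest]\label{lem:spanner}
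If a compact set $\Gc$ spans $r\ge1$ dimensions, there are $u_1,\dots,u_{2r}\in\Gc$, possibly repeated, such that $gg^\top\preceq\sum_iu_iu_i^\top$ for all $g\in\Gc$.
\end{lemma}

\begin{proof}
Work in the span, and choose the $u_i$ to maximize $\det G$, where $G=\sum_iu_iu_i^\top$. Since $\sum_iu_i^\top G^{-1}u_i=r$, some $i$ has $u_i^\top G^{-1}u_i\le1/2$. Replacing this $u_i$ by $g$ multiplies the determinant by
\[
(1-u_i^\top G^{-1}u_i)(1+g^\top G^{-1}g)+(g^\top G^{-1}u_i)^2 .
\]
This factor is at most one, so $g^\top G^{-1}g\le1$.
\end{proof}

\section{Proofs of the frontier results}

Put $\mu=(m^{-1}+L^{-1})/2$. In the quadratic class, $H=\mu I+\delta X$ with $X$ symmetric and $\|X\|_\op\le1$. The decoder knows $w+\mu g$. Throughout this appendix we replace $\Gc$ by $(\delta/\varepsilon)\Gc$, so that the quadratic task is to approximate $Xg$ to accuracy one.

Write $p=p_r$, and note that $rd\le2p$. Let $\Pi_g:\Vc\to\R^d$ be the map $X\mapsto Xg$, so that $K_g(\Sigma)=\Pi_g\Sigma\Pi_g^*$. We use the smooth variant
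\[
\ell^\circ(K)=\tfrac12\log\det(I+K),\qquad \ell(K)\le\ell^\circ(K)\le\ell(K)+d/2 .
\]
For $A,A'\succeq0$ we have $\det(I+A+A')\le\det(I+A)\det(I+A')$. Together with Sylvester's determinant identity, this shows that for $\Omega=\sum_i\Pi_{u_i}^*\Pi_{u_i}$,
\begin{equation}
\tfrac12\log\det(I+\Sigma^{1/2}\Omega\Sigma^{1/2})\le\sum_i\ell^\circ(K_{u_i}(\Sigma)).
\label{eq:subadd}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

Small multiples of the identity are feasible in \eqref{eq:program}. The trace bound makes the feasible sublevel sets compact, so the minimum is attained.

\paragraph{The code.}
Let $\Sigma$ be optimal, and let $\mathcal B\subset\Vc$ be the centered ball of radius $2\sqrt p$. The matrix $X'=X-(I-P)X(I-P)$ lies in $\Vc$ and agrees with $X$ on $\Gc$. Since $\|X'\|_F^2\le2\|XP\|_F^2\le2r$, we have $\sqrt d\,X'\in\mathcal B$. Define the symmetric convex set
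\[
\mathcal K=\bigl\{Z\in\mathcal B:\ |v^\top Zg|\le C_0\sqrt d\,\|K_g(\Sigma)^{1/2}v\|\ \text{ for all }v\in\R^d,\ g\in\Gc\bigr\}.
\]
Under $\Nc(0,\Sigma)$, the complement of $\mathcal B$ has probability at most $\tr\Sigma/(4p)\le1/4$. By Lemma~\ref{lem:width}, $\mathcal K$ has probability at least $1/2$. Bounding the Gaussian density by its maximum gives
\[
\vol\mathcal K\ge\tfrac12(2\pi)^{p/2}(\det\Sigma)^{1/2}.
\]

Let $\kappa=1/(10C_0)$. Choose a maximal set of points $Z_S\in\mathcal B$ whose translates $Z_S+\kappa\mathcal K$ are disjoint. These translates lie in $2\mathcal B$, which has volume $2^{O(p)}$. Hence there are at most $2^{O(p)}(\det\Sigma)^{-1/2}$ points. By maximality, the sets $Z_S+2\kappa\mathcal K$ cover $\mathcal B$.

The cache stores an index $S$ with $\sqrt d\,X'\in Z_S+2\kappa\mathcal K$, using $\mathsf F+O(p)$ bits. For every $g\in\Gc$, the residual $y=Xg-Z_Sg/\sqrt d$ then satisfies $|v^\top y|\le\frac15\|K_g(\Sigma)^{1/2}v\|$ for all $v$. Thus $y$ lies in the ellipsoid of Lemma~\ref{lem:ellipsoid} with $K=K_g(\Sigma)$. The update names one of at most $2^B$ unit balls covering this ellipsoid. This proves $\Mq\le\mathsf F+O(p)$.

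\paragraph{A certificate for the converse.}
Put $b=B+2d$. Now let $\Sigma\succ0$ maximize $\log\det\Sigma$ subject to $\tr\Sigma\le p$ and $\ell^\circ(K_g(\Sigma))\le b$ for all $g\in\Gc$. The maximum is attained as before.

We use John's multiplier theorem \citep{john}. It concerns a $C^1$ objective on an open set, with inequality constraints indexed by a compact set whose values and gradients are jointly continuous. It states that at an optimum the Lagrangian is stationary for some nonnegative multipliers, not all zero, on the objective and on finitely many active constraints. Here it gives $g_j\in\Gc$ with $\ell^\circ(K_{g_j}(\Sigma))=b$ and $\alpha_0,\beta,\alpha_j\ge0$ such that
\begin{equation}
\alpha_0\Sigma^{-1}=\beta I+\sum_{j\ge1}\alpha_j\Pi_{g_j}^*T_j\Pi_{g_j},
\qquad T_j=(I+K_{g_j}(\Sigma))^{-1},
\qquad\beta(\tr\Sigma-p)=0 .
\label{eq:john}
\end{equation}
Each $g_j$ is nonzero because $b>0$, so the operators on the right are nonzero and positive semidefinite. Hence $\alpha_0>0$, and we normalize to $\alpha_0=1$. Multiplying by $\Sigma$ and taking traces gives $\beta\le1$.

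\paragraph{A large cache cell.}
Fix a code with budgets $(M,B)$, and let $\mathcal A=\{Z\in\Vc:\|Z\|_\op\le\sqrt d\}\subseteq\mathcal B$. For standard Gaussian $Z\in\Vc$ we have $\Var(v^\top Zg)\le\|v\|^2\|g\|^2$. By Lemma~\ref{lem:width}, the set $C_0\mathcal A$ has Gaussian measure at least $3/4$. Therefore $\vol\mathcal A\ge C_0^{-p}$.

For each state $S$, consider the set of $Z\in\mathcal A$ such that, for every $j$, the vector $Zg_j/\sqrt d$ is within distance one of some decoder output for $(S,g_j)$. These $2^M$ compact sets cover $\mathcal A$. Let $Z$ be uniform on one of largest volume. Then
\begin{equation}
h(Z)\ge-M-p\log C_0,\qquad \E\|Z\|_F^2\le4p .
\label{eq:cell}
\end{equation}
Put $Y_j=Zg_j+\xi$ with independent $\xi\sim\gamma_d$. There is a measurable function $c_j(Z)$ taking at most $2^B$ values with $\|Zg_j-c_j(Z)\|\le\sqrt d$. Thus $\E\|Y_j-c_j(Z)\|^2\le2d$. Since Gaussians maximize entropy under a second-moment bound,
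\begin{equation}
h(Y_j)\le B+h\bigl(Y_j-c_j(Z)\bigr)\le B+\tfrac d2\log(4\pi e).
\label{eq:hY}
\end{equation}

Apply Lemma~\ref{lem:entropy} to $\Sigma^{-1/2}Z$ with $A_j=T_j^{1/2}\Pi_{g_j}\Sigma^{1/2}$. Its hypotheses hold by \eqref{eq:john} and the identity $A_jA_j^*=I-T_j$. Its noisy projections are $T_j^{1/2}Y_j$. Relative entropy is invariant under invertible linear maps, so
\begin{equation}
\sum_{j\ge1}\alpha_jD\bigl(Y_j\|\Nc(0,T_j^{-1})\bigr)\le D\bigl(Z\|\Nc(0,\Sigma)\bigr).
\label{eq:BL}
\end{equation}
We expand both sides. By \eqref{eq:hY} and $b-B=2d\ge\frac d2\log(2e)$,
\[
D\bigl(Y_j\|\Nc(0,T_j^{-1})\bigr)
=-h(Y_j)+\tfrac d2\log(2\pi)+b+\tfrac{\log e}2\,\E\langle Y_j,T_jY_j\rangle
\ge\tfrac{\log e}2\,\E\langle Z,\Pi_{g_j}^*T_j\Pi_{g_j}Z\rangle .
\]
Also,
\[
D\bigl(Z\|\Nc(0,\Sigma)\bigr)=-h(Z)+\tfrac12\log\det(2\pi\Sigma)+\tfrac{\log e}2\,\E\langle Z,\Sigma^{-1}Z\rangle .
\]
Substitute these into \eqref{eq:BL}. By \eqref{eq:john}, all terms containing an $\alpha_j$ cancel, leaving
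\[
h(Z)\le\tfrac12\log\det(2\pi\Sigma)+\tfrac{\beta\log e}2\,\E\|Z\|_F^2 .
\]
With \eqref{eq:cell} and $\beta\le1$, we obtain
\begin{equation}
-\tfrac12\log\det\Sigma\le M+O(p).
\label{eq:almost}
\end{equation}

\paragraph{Restoring the update budget.}
The operator $\Sigma$ is feasible in \eqref{eq:program} for budget $b$, and we need budget $B$. Take $u_1,\dots,u_{2r}$ from Lemma~\ref{lem:spanner}, and define
\[
\Omega=\sum_i\Pi_{u_i}^*\Pi_{u_i},\qquad
\Gamma=I+\Sigma^{1/2}\Omega\Sigma^{1/2},\qquad
\Sigma_s=\Sigma^{1/2}\Gamma^{-s}\Sigma^{1/2}\quad(0\le s\le1).
\]
Then $\Sigma_s\preceq\Sigma$, so $\tr\Sigma_s\le p$. By \eqref{eq:subadd}, $\frac12\log\det\Gamma\le2rb$. For $g\in\Gc$ and $X\in\Vc$, Lemma~\ref{lem:spanner} gives $\|Xg\|^2\le\sum_i\|Xu_i\|^2$. Hence
\[
\Pi_g^*\Pi_g\preceq\Omega\preceq\Sigma^{-1}+\Omega=\Sigma_1^{-1}.
\]
It follows that $K_g(\Sigma_1)\preceq I$ and $\ell(K_g(\Sigma_1))=0$.

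The function $s\mapsto\ell(K_g(\Sigma_s))$ is convex. This is the geodesic convexity familiar from Brascamp--Lieb theory \citep{sra}, and it can be seen directly. By interlacing, $\ell(K)$ is the maximum of zero and of $\frac12\log\det(V^\top KV)$ over all $V$ with orthonormal columns. Diagonalizing $\Gamma$ and applying Cauchy--Binet writes $\det(V^\top K_g(\Sigma_s)V)$ as a nonnegative combination of exponentials in $s$. Such a function is log-convex or identically zero.

Choose $s=2d/b\in(0,1]$. Convexity gives $\ell(K_g(\Sigma_s))\le(1-s)b=B$ for all $g\in\Gc$, so $\Sigma_s$ is feasible in \eqref{eq:program}. By \eqref{eq:almost},
\[
\mathsf F\le-\tfrac12\log\det\Sigma+\tfrac s2\log\det\Gamma\le M+O(p)+4rd=M+O(p).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:closed}}

After normalization, the requests are $2^tk^{-1/2}\sum_{q\in Q}e_q$ and have norm at most $2^t$. If $B\ge dt$, no cache is needed, up to the stated error: $\Sigma=I$ is feasible, and the maximum in \eqref{eq:closed} is zero. Assume $B<dt$, so $t>0$. By Theorem~\ref{thm:general}, it suffices to evaluate $\mathsf F$ up to $O(p)$. Write elements of $\Vc$ as
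\[
Z=\begin{pmatrix}A&Y^\top\\Y&0\end{pmatrix},\qquad A=A^\top\in\R^{r\times r}.
\]

\paragraph{Upper bound.}
Put $\nu=r_k-1$. For $k=1$, call the off-diagonal coordinates of $A$ shared. For $k\ge2$, call all coordinates of $A$ shared. In both cases there are $\nu(\nu+1)/2$ shared coordinates and $r(d-\nu)$ others.

Let $\Sigma$ be diagonal in the orthonormal coordinates $Z_{ii}$ and $\sqrt2Z_{ij}$. Give variance $4^{-x}$ to the shared coordinates and $4^{-y}$ to the others, where $x,y\in[0,t]$. Then $K_g(\Sigma)$ is dominated by a diagonal matrix with $\nu$ entries $4^{t-x}$ and $d-\nu$ entries $4^{t-y}$. For $k=1$, this holds because the entries of a column are independent. For $k\ge2$, it holds because $Ag$ and $Yg$ are independent, with covariances at most $4^{-x}\|g\|^2I$ and $4^{-y}\|g\|^2I$.

Thus $\Sigma$ is feasible when $\nu x+(d-\nu)y=dt-B$, and its cost is $\frac12\nu(\nu+1)x+r(d-\nu)y$. If $dt-B\le\nu t$, take $y=0$, at cost $\frac{r_k}2(dt-B)$. Otherwise take $x=t$, at cost $pt-rB$.

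\paragraph{A basis of requests.}
We find normalized requests $b_1,\dots,b_r\in\R^r$ such that $\Delta=|\det(b_1,\dots,b_r)|$ satisfies
\begin{equation}
\log\Delta\ge rt-O(r),
\label{eq:basis}
\end{equation}
and such that, when $k\ge2$, each $b_i+b_{i+1}$ is also a request. For $k=1$, take $b_i=2^te_i$.

For $k\ge2$, split $[r]$ into residue classes modulo $\lceil r/\lfloor k/2\rfloor\rceil$. The modulus is at least two, and every class has size between $k/12$ and $k/2$. A uniformly random $s\times s$ zero--one matrix has expected squared determinant
\[
s!\det\bigl(\tfrac14(I+\mathbf 1\mathbf 1^\top)\bigr)=(s+1)!/4^s\ge(s/(4e))^s .
\]
On each class, place a zero--one matrix whose squared determinant is at least this large. Let $b_i$ be $2^tk^{-1/2}$ times column $i$ of the resulting $r\times r$ matrix. Then $\Delta\ge2^{rt}(48e)^{-r/2}$. Consecutive columns have disjoint nonempty supports of size at most $k/2$, as required.

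\paragraph{The bound $pt-rB$.}
Let $\Sigma$ be optimal in \eqref{eq:program}, and put $\Omega=\sum_i\Pi_{b_i}^*\Pi_{b_i}$. By \eqref{eq:subadd},
\[
-\mathsf F+\tfrac12\log\det\Omega\le r(B+d/2).
\]
The operator $\Omega$ is $X\mapsto(GX+XG)/2$, where $G=\sum_ib_ib_i^\top$. Let $s_1,\dots,s_r$ be the nonzero eigenvalues of $G$, whose product is $\Delta^2$. The eigenvalues of $\Omega$ are $(s_i+s_j)/2\ge\sqrt{s_is_j}$ for $i\le j\le r$, together with $d-r$ copies of each $s_i/2$. Hence $\frac12\log\det\Omega\ge(p/r)\log\Delta-p/2$. With \eqref{eq:basis}, this gives $\mathsf F\ge pt-rB-O(p)$.

\paragraph{The first slope for singletons.}
Let $Z\sim\Nc(0,\Sigma)$, and compute entropies using its $p$ free entries as coordinates. Then
\begin{equation}
h(Z)=-\mathsf F+O(p),\qquad h(Zg)\le B+O(d)\quad\text{for every request }g.
\label{eq:gauss}
\end{equation}
Any subcollection of the entries has entropy at most $O(p)$, because their variances sum to at most $p$.

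Shearer's inequality \citep{shearer} states that if each coordinate belongs to exactly two members of a family of subcollections, then the entropies of the subcollections sum to at least twice the joint entropy. Its chain-rule proof applies unchanged to differential entropy. For $k=1$, apply it to the first $r$ columns together with the collection of unshared entries:
\[
2h(Z)\le\sum_{q=1}^rh(Ze_q)+O(p)\le r(B-dt)+O(p).
\]
Thus $\mathsf F\ge\frac r2(dt-B)-O(p)$.

\paragraph{The first slope for groups.}
For $k\ge2$, define
\[
v_0=b_1,\qquad v_i=(-1)^i(b_i+b_{i+1})\quad(1\le i<r),\qquad v_r=(-1)^rb_r .
\]
Each $v_i$ is a request up to sign. These vectors sum to zero, and any $r$ of them have determinant $\pm\Delta$. Put
\begin{equation}
E_{ij}=v_i^\top Av_j,\qquad E=(E_{ij})_{0\le i<j\le r}.
\label{eq:edges}
\end{equation}
The congruence $A\mapsto(E_{ij})_{1\le i\le j\le r}$ has absolute Jacobian $\Delta^{r+1}$. Replacing each $E_{jj}$ by $E_{0j}=-\sum_{i=1}^rE_{ij}$ preserves volume. Hence $E$ is a linear coordinate system for $A$, and
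\[
h(E)=h(A)+(r+1)\log\Delta,\qquad h\bigl((E_{ij})_{j\ne i}\bigr)=h(Av_i)+\log\Delta .
\]
Each coordinate of $E$ belongs to exactly two of the collections $(E_{ij})_{j\ne i}$. Shearer's inequality gives
\[
\sum_{i=0}^rh(Av_i)\ge2h(A)+(r+1)\log\Delta .
\]
For each $j$, the map $Y\mapsto(Yv_i)_{i\ne j}$ has absolute Jacobian $\Delta^{d-r}$, so
\[
\sum_{i\ne j}h(Yv_i\mid Av_i)\ge h(Y\mid A)+(d-r)\log\Delta .
\]
Terms involving $Y$ are zero when $d=r$. Sum the last inequality over $j$, divide by $r$, and add the preceding one. This yields
\[
\sum_{i=0}^rh(Zv_i)\ge2h(Z)-\frac{r-1}r\,h(Y\mid A)+\frac{(r+1)d}r\log\Delta .
\]
Now use $h(Y\mid A)\le h(Y)\le O(p)$, \eqref{eq:basis}, and \eqref{eq:gauss}. We obtain $\mathsf F\ge\frac{r+1}2(dt-B)-O(p)$. \qed

\subsection{Proof of Theorem~\ref{thm:sc}}

Let $F^*$ be the convex conjugate of $F$. Then $w_g=\nabla F^*(g)$ and $L^{-1}I\preceq\nabla^2F^*\preceq m^{-1}I$. Consequently,
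\[
w_g=w+\mu g+\delta\nabla f(g),\qquad f\in C^2(\R^d),\quad\|\nabla^2f\|_\op\le1,\quad\nabla f(0)=0 .
\]
Conjugating back shows that every such $f$ occurs. This class is invariant under $f\mapsto c^2f(\cdot/c)$ for $c>0$. We may therefore again rescale $\Gc$, and with it the $\rho_i$, by $\delta/\varepsilon$. The task is then to approximate $\nabla f(g)$ to accuracy one.

\paragraph{Upper bound.}
Put $\eta=2^{B/d}/10$, and let $N$ be the number of indices with $\rho_i>\eta$. Starting from the known value $\nabla f(g_0)=0$, the cache records $\nabla f(g_1),\dots,\nabla f(g_N)$ in order, each to accuracy $\eta$.

Some earlier point is at distance $\rho_i$ from $g_i$. Hence $\nabla f(g_i)$ lies in a known ball of radius $\rho_i+\eta\le2\rho_i$. By volume comparison, this ball has an $\eta$-cover of size at most $(1+4\rho_i/\eta)^d\le(5\rho_i/\eta)^d$. Including rounding, step $i$ costs at most $d\log(10\rho_i/\eta)=d\log(100\rho_i)-B$ bits.

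Every request $g$ is within $\rho_{N+1}\le\eta$ of one of $g_0,\dots,g_N$. Thus $\nabla f(g)$ lies in a known ball of radius $2\eta=2^{B/d}/5$. Lemma~\ref{lem:ellipsoid} with $K=4^{B/d}I$ supplies a $B$-bit update.

\paragraph{Lower bound.}
We will perturb the gradient independently near each $g_i$. Perturbations at different scales could add their Hessians, so we confine these Hessians to disjoint shells. The next lemma does so at a constant loss on average. It uses two properties of the traversal:
\begin{equation}
\|g_i-g_j\|\ge\rho_{\max\{i,j\}}\quad(i\ne j),\qquad
\min_{j<l}\|g-g_j\|\le\rho_l\quad(g\in\Gc\cup\{0\},\ l\ge1).
\label{eq:greedy}
\end{equation}

\begin{lemma}[Disjoint shells]\label{lem:shells}
If $\rho_N>0$, there are radii $0<\tau_i\le\rho_i/9$ for $1\le i\le N$ such that the shells $\{x:\tau_i\le\|x-g_i\|\le2\tau_i\}$ are pairwise disjoint and $\prod_i\tau_i\ge\prod_i(\rho_i/576)$.
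\end{lemma}

\begin{proof}
Consider pairs $(i,\tau)$ with $1\le i\le N$, $\tau\in2^{\mathbb Z}$, and $\tau\le\rho_i/9$. Call such a pair \emph{blocked} if some $j\in\{0,\dots,N\}$ satisfies $\tau/2\le\|g_j-g_i\|\le4\tau$. We claim that at most $5N$ pairs are blocked.

Given a blocked pair, fix such a $j$, and let $l\le j$ be the least index with $\|g_l-g_j\|\le\tau/4$. Then
\[
\tau/4\le\|g_l-g_i\|\le17\tau/4<\rho_i .
\]
The first part of \eqref{eq:greedy} forces $l>i$ and $\rho_l\le17\tau/4$. The second part and the minimality of $l$ give $\rho_l>\tau/4$. For a given $l$, there are therefore at most five possible values of $\tau$. Moreover, $(l,\tau)$ determines $i$: two distinct candidates $i,i'$ would satisfy $\|g_i-g_{i'}\|\le17\tau/2<\min\{\rho_i,\rho_{i'}\}$, contrary to \eqref{eq:greedy}. This proves the claim.

Let $\tau_i$ be the largest power of two at most $\rho_i/9$ for which $(i,\tau_i)$ is not blocked. If $n_i$ blocked pairs have first coordinate $i$, then $\tau_i\ge2^{-n_i}\rho_i/18$. Since $\sum_in_i\le5N$, the product bound follows.

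Finally, suppose that $x$ lies in the shells of $i\ne j$, with $\tau_j\le\tau_i$. Then $\|g_i-g_j\|\le4\tau_i$. As $(i,\tau_i)$ is not blocked, $\|g_i-g_j\|<\tau_i/2$. Hence $\tau_i\le\|x-g_i\|<2\tau_j+\tau_i/2$, so $\tau_j>\tau_i/4$. But then \eqref{eq:greedy} gives $\|g_i-g_j\|\ge9\tau_j>\tau_i/2$, a contradiction.
\end{proof}

Fix $N$ with $\rho_N>0$, and take these radii. Let $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$, and set $\chi(1+z)=1-10z^3+15z^4-6z^5$ for $0\le z\le1$. Then $\chi$ is $C^2$, with $|\chi'|\le2$ and $|\chi''|\le6$. For vectors $y_i$ with $\|y_i\|\le\tau_i/16$, define
\[
f(x)=\sum_{i=1}^N\langle y_i,x-g_i\rangle\,\psi_i(x),\qquad\psi_i(x)=\chi\bigl(\|x-g_i\|/\tau_i\bigr).
\]
The Hessian of summand $i$ vanishes outside shell $i$. On that shell, $\|\nabla\psi_i\|\le2/\tau_i$ and $\|\nabla^2\psi_i\|_\op\le6/\tau_i^2$. The operator norm of this Hessian is therefore at most
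\[
2\|y_i\|\cdot\frac2{\tau_i}+2\tau_i\|y_i\|\cdot\frac6{\tau_i^2}\le1 .
\]
The shells are disjoint, so $\|\nabla^2f\|_\op\le1$ everywhere.

Summand $i$ has gradient $y_i$ at $g_i$. It vanishes near $g_0,\dots,g_{i-1}$, because $2\tau_i<\rho_i$. In particular $\nabla f(0)=0$, so $f$ is admissible. The linear map $(y_i)_{i=1}^N\mapsto(\nabla f(g_i))_{i=1}^N$ is block triangular with identity diagonal blocks, so it preserves volume.

The state and the updates for $g_1,\dots,g_N$ take at most $2^{M+NB}$ joint values. Each value confines $(\nabla f(g_i))_{i=1}^N$ to a product of $N$ unit balls. Comparing volumes gives
\[
M+NB\ge d\sum_{i=1}^N\log\frac{\tau_i}{16}\ge d\sum_{i=1}^N\log\frac{\rho_i}{10^4}.
\]
Take $N$ to be the number of indices with $d\log(\rho_i/10^4)>B$. If there are none, the lower bound is trivial. \qed

\section{Proof of Theorem~\ref{thm:ridge} (ridge frontiers)}

\paragraph{Part (a).}
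We use the columnwise change of variables from \citep{source}. The matrix $H=((\lambda+a^2)I+R)^{-1}$ ranges over a full spectral interval $h_1I\preceq H\preceq h_2I$, with $0<h_1<h_2<a^{-2}$. The rank-one inverse formula gives
\[
\Phi_{\{i\}}(R)=\phi_i(He_i),\qquad\phi_i(z)=\frac{a\varrho_iz}{1-a^2z_i}.
\]
The possible columns $z=He_i$ form a compact convex set on which $\|z\|\le h_2$ and $z_i>0$. On this set, the derivative of $\phi_i$ has norm at most $a|\varrho_i|/(1-a^2h_2)^2$.

Conversely, $z=\phi_i(z)/s(z)$, where $s(z)=a\varrho_i+a^2e_i^\top\phi_i(z)$ satisfies $|s(z)|\ge a|\varrho_i|$. It follows that
\[
\|z-z'\|=\frac{\bigl\|\phi_i(z)-\phi_i(z')+(s(z')-s(z))z'\bigr\|}{|s(z)|}
\le\frac2{a|\varrho_i|}\,\|\phi_i(z)-\phi_i(z')\| .
\]
A code for the columns therefore converts into a code for the ridge targets, and conversely. To convert, move each output to a nearest possible target, which at most doubles the error, and apply $\phi_i$ or its inverse. The budgets are unchanged, and the accuracy changes by a factor depending only on the listed parameters. This shifts $t$ by $O(1)$, so Theorem~\ref{thm:closed} with $k=1$ and $r=d$ proves (a).

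\paragraph{Part (b).}
The maps $\Phi_Q$ are uniformly Lipschitz on the compact $p$-dimensional family of matrices $R$. Cache $R$ to accuracy $c\,\varepsilon2^{B/d}$, using $p[t-B/d]_++O(1)$ bits. For small enough $c$, every target then lies in a known ball of radius $\varepsilon2^{B/d}/5$. Lemma~\ref{lem:ellipsoid} supplies the update. Since $p/d=(d+1)/2$, this proves the upper bound.

For the converse, use the $d+1$ requests
\[
Q_0=\{1\},\qquad Q_j=\{j,j+1\}\quad(1\le j<d),\qquad Q_d=\{d\}.
\]
The vectors $v_j=(-1)^jg_{Q_j}$ sum to zero, and any $d$ of them are independent. Fix $R_0=r_0I$ with $r_{\min}<r_0<r_{\max}$. At this point $A_Qg_Q=(\lambda+r_0)g_Q$. By \eqref{eq:ridge}, the derivative of $\Phi_{Q_j}$ at $R_0$ is the surjection
\[
\Lambda_j:X\longmapsto-(\lambda+r_0)^{-1}A_{Q_j}^{-1}Xg_{Q_j}.
\]
As in \eqref{eq:edges}, use $E_{ij}=v_i^\top Xv_j$, $0\le i<j\le d$, as coordinates on symmetric matrices. Then $\Lambda_j$ is the projection onto $(E_{ij})_{i\ne j}$ followed by an invertible linear map. Each coordinate occurs in exactly two of these projections. Finner's inequality \citep{finner}, followed by linear changes of variables, gives a finite $C_1$ such that
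\[
\int\prod_{j=0}^df_j(\Lambda_jX)^{1/2}\,dX\le C_1\prod_{j=0}^d\Bigl(\int f_j\Bigr)^{1/2}
\]
for all nonnegative integrable $f_j$.

The nonlinear Brascamp--Lieb theorem \citep[Theorem 1.1]{nonlinear} allows the linear surjections in such an inequality to be replaced by $C^2$ submersions with those derivatives at a point. The resulting inequality holds with constant $2C_1$ when the integral is restricted to a sufficiently small neighborhood of that point, chosen independently of the $f_j$. Apply it to indicator functions. We obtain an open neighborhood $\mathcal U$ of $R_0$ inside the family such that, for all Borel sets $\mathcal E_j\subset\R^d$ of finite volume,
\[
\vol\{R\in\mathcal U:\Phi_{Q_j}(R)\in\mathcal E_j\text{ for all }j\}
\le2C_1\prod_{j=0}^d(\vol\mathcal E_j)^{1/2}.
\]
For a fixed state, let $\mathcal E_j$ be the union of the $\varepsilon$-balls about the at most $2^B$ displacements that the decoder can output for $Q_j$. As the state varies, the sets on the left cover $\mathcal U$. Hence
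\[
\vol\mathcal U\le C_2\,2^M\bigl(2^B\varepsilon^d\bigr)^{(d+1)/2},
\]
with $\mathcal U$ and $C_2$ independent of $\varepsilon$ and $B$. Taking logarithms gives $M\ge\frac{d+1}2(dt-B)-O(1)$. Together with $M\ge0$, this proves (b). \qed

\end{document}
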